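\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Err}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\sq}{\operatorname{sq}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharp Approximation Rates in Besov Norms for Residual Kolmogorov--Arnold Networks, up to the Critical Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual Kolmogorov--Arnold networks (Res-KANs) are known to approximate Besov functions in Besov norms. We determine how fast they do so on every bounded Ahlfors $n$-regular set $\X\subset\R^d$, $0<n\le d$, for targets in $B^s_{p_1,q_1}(\X)$ and errors in $B^\alpha_{p_2,q_2}(\X)$. Under the strict embedding condition, width $W$ and depth $L$ give the error $(W^2L^2\log W)^{-(s-\alpha)/n}$. This is optimal for Lipschitz activations with parameters polynomial in $W$. It also gives the exact order of the number of parameters needed by unrestricted networks, both at fixed depth and at arbitrary depth. At the critical embedding the gain from depth disappears. There the optimal error is of order $(W^2L)^{-\gamma_*}$, where $\gamma_*=\min\{1/p_1-1/p_2,\,1/q_1-1/q_2\}$, with no restriction on the parameters.
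\end{abstract}

\section{Introduction}

Kolmogorov--Arnold networks (KANs)~\cite{KAN} replace the fixed activation of a multilayer perceptron (MLP) by trainable splines. Splines characterize Besov spaces, and applications to differential equations require control of derivatives. It is therefore natural to measure both the target and the error of a KAN in Besov norms.

Kratsios, Kim, and Furuya~\cite{KKF} did this for KANs with residual connections. Their main theorem approximates $B^s_{p,q}(\X)$ in the norm of $B^\alpha_{p,q}(\X)$, $\alpha<s$, when $\X$ is an $(\epsilon,\delta)$-domain, and it has a version for Ahlfors $n$-regular sets with $d-1<n<d$. The proof truncates a B-spline expansion and spends one subnetwork on each spline. On a domain, accuracy $\varepsilon$ then costs $O(\varepsilon^{-d/(s-\alpha)})$ neurons and parameters at depth $2d-1$.\footnote{The exponent printed in~\cite[Theorem 1]{KKF} is $1/(s-\alpha)$. Step 4 in the proof of their Lemma 3 counts $2^k$ splines at level $k$, where there are about $2^{kd}$. Theorem~\ref{thm:sub}(ii) below shows that the printed bound cannot hold uniformly over the unit ball when $d\ge2$. We compare with the corrected count.}

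\paragraph{Can a KAN Outperform the Spline Expansion It Is Built From?}
A deep network can store many coefficients in the digits of one parameter. We show that this improves the rate exactly when the embedding of the target space into the error space is subcritical. At the critical embedding a target can concentrate at arbitrarily fine scales, and the positions of its peaks cannot be compressed.

\medskip\noindent\textbf{Contribution:}
Theorem~\ref{thm:sub} lowers the number of parameters to $\varepsilon^{-n/(2(s-\alpha))}$, and to $\varepsilon^{-n/(s-\alpha)}/\log(1/\varepsilon)$ at fixed depth. It shows that both orders are optimal. It holds for every dimension $0<n\le d$ and for different integrability indices in the two spaces. Theorem~\ref{thm:crit} gives matching upper and lower bounds at the critical embedding, for all sufficiently large widths and depths.

\subsection{Related Works}

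\emph{Lebesgue norms.} Rates that beat spline approximation come from bit extraction~\cite{BMM,BHLM,Yar,SYZ}. For Besov targets on the cube and errors in $L^p$, Siegel~\cite{Siegel} obtained $L^{-2s/d}$ for ReLU MLPs of fixed width, and Yang~\cite{Yang} obtained $(WL)^{-2s/d}$. Rates of this kind were transferred to KANs in~\cite{WSLH}. Both Siegel and Yang assume the strict embedding condition. Yang explicitly sets the critical case aside and poses the extension to manifolds as an open problem. For H\"older targets on the cube and the uniform norm, Nagler~\cite{Nagler} recently proved the rate $(W^2L^2\log W)^{-s/d}$ with bounded parameters, and its optimality for parameters polynomial in $W$. Nagler and Langer~\cite{NL} treat H\"older targets on sets of low Minkowski dimension, up to logarithmic factors.

\emph{Norms with derivatives.} Yang and He~\cite{YH} approximate $W^{s,\infty}$ in $W^{\alpha,\infty}$ on the cube, for integer orders, with error $(WL)^{-2(s-\alpha)/d}$ at width $O(W\log W)$ and depth $O(L\log L)$. On $n$-dimensional manifolds, Zhou and Shi~\cite{ZS} use $O(\varepsilon^{-n/(s-\alpha)})$ parameters of a fixed-depth $\relu^k$ network. They prove a lower bound that is smaller by a logarithm when $p=\infty$, and leave lower bounds for $p<\infty$ open. Uniform-norm lower bounds for KANs with splines on the edges appear in~\cite{Ni}.

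For Res-KANs, Theorem~\ref{thm:sub} reaches Nagler's order on the whole subcritical Besov scale, in norms of any order, and on domains, manifolds, and regular fractals. We know of no earlier sharp width--depth rate at the critical embedding. Borrowed techniques are credited where they are used.

\paragraph{Organization}
Section~\ref{s:bg} defines the networks and the spaces, and Section~\ref{s:main} states the results. The upper bounds are proved in Appendix~\ref{s:up} and the lower bounds in Appendix~\ref{s:low}.

\section{Background}\label{s:bg}

We write $[m]=\{0,\dots,m-1\}$ and $Q(x,t)=\{y\in\R^d:|y-x|_\infty\le t\}$. Constants in $O(\cdot)$, $\lesssim$, and $\asymp$ may depend on $\X$ and on the fixed indices $d,n,s,\alpha,p_i,q_i,r,I,\kappa$. They never depend on the target or on the size of the network.

\subsection{Cardinal B-Splines}

The cardinal B-spline $\N_r$ of degree $r\ge1$ is the convolution of $r+1$ copies of $\one_{[0,1)}$. It takes values in $[0,1]$, is positive exactly on $(0,r+1)$, and is symmetric about $(r+1)/2$. It is a polynomial between consecutive integers, equals $t^r/r!$ on $[0,1]$, and has a Lipschitz derivative of order $r-1$. For $k\ge0$ and $j\in\Z^d$ put
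\[
\psi(x)=\prod_{i=1}^d\N_r(x_i),\qquad \psi_{k,j}(x)=\psi(2^kx-j).
\]
We call $k$ the \emph{level}. The splines of one level sum to $1$, and at most $(r+1)^d$ of them are nonzero at any point. Each is a finite linear combination of splines of the next level.

\subsection{Residual Kolmogorov--Arnold Networks (Res-KANs)}

Fix $I\ge2$ and the dictionary $\mathcal D=\{\N_1,\dots,\N_I,\relu,\relu^2\}$.

\begin{definition}[Res-KANs, after~\cite{KKF}]
A layer is a map of the form
\[
z\longmapsto\Big(\sum_{\phi\in\mathcal D}\beta_{\phi,i}\,\phi\big((Az+b)_i\big)\Big)_i+Gz,
\]
where $G$ is a rectangular diagonal matrix. A Res-KAN of depth $L$ is a composition of $L$ layers followed by an affine map into $\R$. Its width is the largest output dimension of a layer. We use three classes.
\begin{itemize}
\item $\K(W,L)$ consists of the Res-KANs on $\R^d$ of width at most $W$ and depth at most $L$.
\item $\K(W,L,P)$ consists of those that also have at most $P$ nonzero parameters.
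\item $\K_\kappa(W,L)$ consists of the networks in $\K(W,L)$ that do not use $\relu^2$ and have all parameters in $[-W^\kappa,W^\kappa]$.
\end{itemize}
\end{definition}

In~\cite{KKF}, B-splines of degree below $\lceil\alpha\rceil$ are forbidden. Our constructions use only $\N_I$ and $\relu$, so they obey that rule whenever $I\ge\alpha$. Our lower bounds do not need it.

\subsection{Besov Spaces}

Throughout, $0<n\le d$, and $\X\subseteq[0,1]^d$ is a nonempty Borel set that is \emph{Ahlfors $n$-regular}. This means that the Hausdorff measure $\mu=\mathcal H^n|_\X$ satisfies
\[
\mu(Q(x,t))\asymp t^n\qquad(x\in\X,\ 0<t\le1).
\]
Let $\Lambda_k$ be the set of $j$ for which $\psi_{k,j}$ does not vanish identically on $\X$. Regularity and bounded overlap give, for $0<p\le\infty$,
\begin{equation}\label{eq:basic}
|\Lambda_k|\lesssim2^{kn},\qquad
\Big\|\sum_{j\in\Lambda_k}c_j\psi_{k,j}\Big\|_{L^p(\mu)}\lesssim2^{-kn/p}\|c\|_p .
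\end{equation}

\begin{definition}[Besov spaces on regular sets]\label{def:besov}
Let $s>0$ and $0<p,q\le\infty$. Set
\[
\|f\|_{B^s_{p,q}(\X)}=\inf\Big\|\big(2^{k(s-n/p)}\|c_k\|_p\big)_{k\ge0}\Big\|_q ,
\]
where $c_k=(c_{k,j})_{j\in\Lambda_k}$ and the infimum is over all expansions $f=\sum_{k\ge0}\sum_{j\in\Lambda_k}c_{k,j}\psi_{k,j}$ that hold $\mu$-almost everywhere.
\end{definition}

By~\eqref{eq:basic}, an expansion of finite norm converges absolutely almost everywhere. Our proofs use only Definition~\ref{def:besov}. When $r>s+(d-n)/p$, the following known results identify it with the usual spaces.

\paragraph{Besov Spaces on Euclidean Domains}
On the cube, this quasi-norm is equivalent to the one defined by moduli of smoothness~\cite[Corollary 5.3]{DP}. A bounded $(\epsilon,\delta)$-domain is $d$-regular, and for $p,q<\infty$ its Besov functions extend boundedly to $\R^d$~\cite{DS}. The equivalence therefore holds on such domains too.

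\paragraph{Besov Spaces on Fractals}
For closed $\X$ with $n<d$ and $p,q\ge1$, the result on the cube identifies $B^s_{p,q}(\X)$ with the trace on $\X$ of $B^{s+(d-n)/p}_{p,q}(\R^d)$, which is the definition in~\cite{Triebel}. For $d-1<n<d$, this trace space is the space defined by local polynomial approximation that is used in~\cite{KKF}; see~\cite{JW,IV}. On a compact smooth submanifold it is the classical Besov space.

\section{Main Results}\label{s:main}

Fix $0\le\alpha<s$, indices $p_1,q_1,p_2,q_2\in(0,\infty]$, and an integer $r>s+(d-n)/\min\{p_1,p_2\}$. If $\alpha>0$, let $Y=B^\alpha_{p_2,q_2}(\X)$. If $\alpha=0$, let $Y=L^{p_2}(\mu)$ and set $q_2=p_2$. Put
\[
\gamma=\frac{s-\alpha}{n},\qquad
\Err(\K)=\sup_{\|f\|_{B^s_{p_1,q_1}(\X)}\le1}\ \inf_{\hat f\in\K}\big\|f-\hat f|_\X\big\|_Y ,
\]
where functions outside $Y$ have infinite norm.

\begin{theorem}[Sharp Rates for Subcritical Embeddings]\label{thm:sub}
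Suppose that $\gamma>1/p_1-1/p_2$.
\begin{enumerate}
\item[(i)] There is $C_0$ such that, for each fixed $\kappa\ge1$ and all $W,L\ge C_0$,
\[
\Err(\K_\kappa(W,L))\asymp(W^2L^2\log W)^{-\gamma}.
\]
\item[(ii)] For all $W,P\ge2$ and $L\ge1$,
\[
\Err(\K(W,L,P))\gtrsim\big(P\min\{P,\ WL,\ L^2+L\log P\}\big)^{-\gamma}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendices~\ref{s:upsub} and~\ref{s:lowproof}.
\end{proof}

The case $p_1=p_2$ considered in~\cite{KKF} is always subcritical. A network in $\K(W,L)$ has $O(W^2L)$ parameters. Hence (ii) shows that the rate in (i) is also optimal for the unrestricted class $\K(W,L)$ when $L\lesssim\log W$ or $W\lesssim1$.

On the boundary of the subcritical range the rate changes.

\begin{theorem}[Sharp Rates for Critical Embeddings]\label{thm:crit}
Suppose that $\gamma=1/p_1-1/p_2$ and $q_1<q_2$. If $\alpha=0$, suppose also that $p_2<\infty$. Put $\gamma_*=\min\{\gamma,\,1/q_1-1/q_2\}$. There is $C_0$ such that, for all $W,L\ge C_0$ and $P\ge2$,
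\[
\Err(\K(W,L))\asymp(W^2L)^{-\gamma_*},\qquad \Err(\K(W,L,P))\gtrsim P^{-\gamma_*}.
\]
\end{theorem}
\begin{proof}
See Appendices~\ref{s:upcrit} and~\ref{s:lowproof}.
\end{proof}

\begin{remark}\label{rem:rest}
If $\gamma<1/p_1-1/p_2$, or if equality holds and $q_1\ge q_2$, then $\Err(\K(W,L))\gtrsim1$ for all $W$ and $L$ (Appendix~\ref{s:lowproof}). For $0<\alpha<s$, the two theorems thus cover every case in which the worst-case error tends to zero.
\end{remark}

\begin{corollary}[Optimal Number of Parameters]
For small $\varepsilon$, the least $P$ for which Res-KANs with at most $P$ nonzero parameters have worst-case error at most $\varepsilon$ has the following order.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & depth at most $L$, where $C_0\le L\le\log(1/\varepsilon)$ & any depth\\
\midrule
Setting of Theorem~\ref{thm:sub} & $\varepsilon^{-1/\gamma}/(L\log(1/\varepsilon))$ & $\varepsilon^{-1/(2\gamma)}$\\
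Setting of Theorem~\ref{thm:crit} & $\varepsilon^{-1/\gamma_*}$ & $\varepsilon^{-1/\gamma_*}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
The lower bounds follow from the two estimates for $\K(W,L,P)$. For the first entry, note that $L+\log P\lesssim\log(1/\varepsilon)$ unless $P>\varepsilon^{-1/\gamma}$. For the upper bounds use $P\lesssim W^2L$. In the first row take $W^2\asymp\varepsilon^{-1/\gamma}/(L^2\log(1/\varepsilon))$ and $W=C_0$, respectively. In the second row take depth $C_0$.
\end{proof}

\subsection{Implications: Sobolev Norms and Other Architectures}

Theorem~\ref{thm:sub} does not depend on $q_1$ or $q_2$, and $B^m_{p,1}\hookrightarrow W^{m,p}\hookrightarrow B^m_{p,\infty}$ for $1\le p\le\infty$. It therefore holds for Sobolev targets and Sobolev errors on the cube and on compact smooth submanifolds. Our constructions have $G=0$, so the rates hold with or without residual connections.

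The lower bounds for $\K(W,L,P)$ use only that the dictionary is a finite set of continuous piecewise polynomials. They apply to ReLU and $\relu^k$ MLPs. This supplies the lower bound for $p<\infty$ asked for in~\cite[Remark 4]{ZS}. It also shows that the rates of~\cite{Siegel,Yang} fail at the critical embedding, where no ReLU MLP beats $(W^2L)^{-s/d}$. Our upper bounds use exact multiplication, and we do not claim them for ReLU MLPs.

\section{Conclusion}

We have determined how many parameters a Res-KAN needs to approximate a Besov ball in a Besov norm. The exponent depends on the intrinsic dimension of the set. Depth halves this exponent for subcritical embeddings and leaves it unchanged for critical ones.

Two cases remain open. First, in the subcritical range with unrestricted parameters, $W\to\infty$, and $L\gg\log W$, we only place the error between $(W^2L^2\min\{W,L\})^{-\gamma}$ and $(W^2L^2\log W)^{-\gamma}$. The same gap appears in the VC-dimension bounds for piecewise polynomial networks~\cite{BHLM}. Second, we do not determine the critical rate for $Y=L^\infty$. We also note that our networks need high-precision parameters, that those in Theorem~\ref{thm:crit} have no uniform parameter bound, and that we have not tracked $C_0$.

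\appendix
\section{Proof of the Upper Bounds}\label{s:up}

As in~\cite[Lemma 1]{KKF}, we begin with exact multiplication. The polynomials $(t+2+i)^I$, $0\le i\le I$, span all polynomials of degree at most $I$. Hence some linear combination $\sq(t)$ of the functions $\N_I((t+2+i)/(I+4))$ equals $t^2$ on $[-2,2]$.

A \emph{circuit} is a sequence of layers of gates. Each gate applies the identity, $\relu$, or $\sq$ to an affine function of the preceding layer. The coefficients of these affine functions are the \emph{weights}, and the last layer is the output.

\begin{lemma}[Circuits Are Res-KANs]\label{lem:compile}
A scalar circuit of width $w$ and depth $\ell$, with weights bounded by $B\ge1$, is a Res-KAN of width $O(w)$ and depth $\ell$, with parameters $O(B)$. This network has $G=0$ and uses only $\relu$ and $\N_I$.
\end{lemma}
\begin{proof}
Expand $\sq$ by its definition and write $t=\relu(t)-\relu(-t)$. Absorb the resulting linear combinations into the next affine map.
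\end{proof}

The following functions are circuits of fixed size:
\[
H(t)=\min\{1,\relu(t)\},\qquad \delta(t)=\relu(1-|t|),\qquad u\otimes v=\tfrac14\big(\sq(u+v)-\sq(u-v)\big).
\]
We have $u\otimes v=uv$ for $|u|,|v|\le1$, so a fixed polynomial on $[0,1]$ is a circuit of fixed size. Since
\[
\N_r(t)=\sum_{i=0}^r\big(\N_r(i+H(t-i))-\N_r(i)\big),
\]
the same holds for $\N_r$ on $\R$ and for $\psi$ on $\R^d$.

\subsection{Subcritical Embeddings}\label{s:upsub}

We will split the spline coefficients of the target into binary digits. Each level and digit position determines a subset of $\Lambda_k$, which we store in hash tables. The tables are read by bit extraction. The next lemma is a version of known constructions~\cite{BMM,BHLM,SYZ}, with gaps between the digits to keep the weights small; compare~\cite{Nagler}.

\begin{lemma}[Reading a Table]\label{lem:table}
Let $w\ge2$ and $\ell\ge1$. Every map $F:[w]^2\times[\ell]^2\times[\lfloor\log_2w\rfloor]\to\{0,1\}$ is computed by a circuit of width $O(w)$, depth $O(\ell)$, and weights $O(w)$.
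\end{lemma}
\begin{proof}
An entry of a matrix $\Theta\in[0,1]^{[w]\times[w]}$ can be read in width $O(w)$ and depth $O(1)$, since
\begin{equation}\label{eq:matrix}
\Theta_{a,b}=\sum_{u\in[w]}\delta(a-u)\otimes\sum_{v\in[w]}\Theta_{u,v}\,\delta(b-v).
\end{equation}
Define
\[
D(a_1,\dots,a_4)=\sum_{a_5}2^{a_5}F(a_1,\dots,a_5)\in[w],\qquad
\Theta^{a_3}_{a_1,a_2}=\sum_{t\in[\ell]}\frac{2D(a_1,a_2,a_3,t)}{(2w)^{t+1}}\in[0,1).
\]
In $\ell$ rounds, accumulate $\theta_0=\sum_t\delta(a_3-t)\otimes\Theta^t_{a_1,a_2}=\Theta^{a_3}_{a_1,a_2}$. In $\ell$ further rounds, compute
\[
D_t=\sum_{v=1}^{w-1}H(2w\theta_t-2v+1),\qquad \theta_{t+1}=2w\theta_t-2D_t .
\]
By induction $2w\theta_t\in2D(a_1,a_2,a_3,t)+[0,1)$, so $D_t=D(a_1,a_2,a_3,t)$. During these rounds accumulate $D_{a_4}=w\sum_t\delta(a_4-t)\otimes(D_t/w)$. Finally, read bit $a_5$ of $D_{a_4}$ by~\eqref{eq:matrix}. The numbers $a_3-t$ and $a_4-t$ are kept in gates and decreased by one in each round, so no weight of size $\ell$ occurs.
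\end{proof}

For the rest of this subsection fix $W,L\ge2$ and put
\[
M=W^2L^2\log_2W,\qquad \sigma_0=\max\{W,L\}^{-1/2},\qquad
(W_\sigma,L_\sigma)=\begin{cases}(\sigma W,L)&\text{if }W\ge L,\\(W,\sigma L)&\text{if }W<L.\end{cases}
\]
For $\sigma\ge\sigma_0$ we have $W_\sigma\ge\sqrt W$ and $L_\sigma\ge1$. A map with $O(1)$ inputs and outputs has \emph{cost $O(\sigma)$} if a circuit of width $O(W_\sigma)$, depth $O(L_\sigma)$, and weights $O(W)$ computes it on its stated domain.

Costs add when a bounded number of maps are composed or run side by side. A sum of \emph{any} number of maps of costs $O(\sigma_i)$, with uniform constants, has cost $O(\sum_i\sigma_i)$. Indeed, if $W\ge L$ we run the circuits side by side. Otherwise we run them in sequence, carrying the input and the partial sum. We will nest these rules only a bounded number of times. Below, $C$ is any fixed constant.

\begin{lemma}[Arithmetic]\label{lem:arith}
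The following maps have cost $O(\sigma_0)$:
\begin{enumerate}
\item[(a)] any circuit with $O(1)$ gates and weights at most $M^C$;
\item[(b)] $T(y)=\operatorname{dist}(y,\Z)$, for $|y|\le M^C$;
\item[(c)] $a\mapsto(\lfloor a/b\rfloor,\ a\bmod b)$, for integers $|a|\le M^C$ and a fixed integer $1\le b\le M^C$.
\end{enumerate}
Moreover, every map $[m]\to\{0,1\}$ with $m\le CM$ has cost $O(\sigma_0+\sqrt{m/M})$.
\end{lemma}
\begin{proof}
Let $J=\log M/\log W$. Then $J=O(1)$ if $W\ge L$, and $J=O(\log L)$ otherwise. In both cases $J=O(L_{\sigma_0})$.

For (a), divide each affine map by $W^t$, where $t=\lceil CJ\rceil$. Restore this factor with $t$ layers of identity gates before applying the nonlinearity.

For (b) we compose sawtooth functions, as in~\cite{Tel}. Let $B=\lceil\sqrt W\rceil$. On $[-\frac12,\frac12]$ the map $z\mapsto T(Bz)$ has $2B$ linear pieces, so it is a circuit of depth two with width and weights $O(B)$. Since $T(B\,T(z))=T(Bz)$, its $t$-th iterate sends $y/B^t$ to $T(y)$ whenever $|y|\le B^t/2$. Take $t=O(J)$.

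For (c), let $y=a/b$. The function $T$ is linear on $[y,y+\frac1{2b}]$, with slope $\varsigma=2b\big(T(y+\frac1{2b})-T(y)\big)$. This slope is $1$ if the fractional part of $y$ is less than $\frac12$, and $-1$ otherwise. The fractional part therefore equals $\frac12+\varsigma\otimes(T(y)-\frac12)$. Both outputs are affine in it and in $a$.

For the last claim, let $\sigma=\sigma_0+\sqrt{m/M}$, $w=\lceil2W_\sigma\rceil=O(W)$, and $\ell=\lceil L_\sigma\rceil$. Then $\lfloor\log_2w\rfloor\ge\frac12\log_2W$, so $w^2\ell^2\lfloor\log_2w\rfloor\ge\sigma^2M\ge m$. Split the input into five digits by (c) and apply Lemma~\ref{lem:table}.
\end{proof}

The set $\Lambda_k$ may be a small and irregular part of the ambient grid. The next lemma stores a subset of it without paying for that grid. It adapts the cascade of Bloom filters in~\cite{CKRT}. Hashing inside networks is used for a different purpose in~\cite{DSV}.

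We use the following fact~\cite{CW}. Let $\pi$ be prime, and choose $a\in[\pi]\setminus\{0\}$ and $b\in[\pi]$ uniformly and independently. Then two distinct elements of $[\pi]$ have the same image under
\begin{equation}\label{eq:hash}
h(z)=((az+b)\bmod\pi)\bmod m
\end{equation}
with probability at most $1/m$.

\begin{lemma}[Storing a Subset]\label{lem:member}
Fix $0<\theta\le\frac14$. Let $S\subseteq\Lambda\subseteq\Z\cap[0,M^C]$, with $\Lambda\ne\emptyset$ and $|S|\le CM$. Some circuit $\chi:\R\to[0,1]$ equals $\one_S$ on $\Lambda$ and has cost
\begin{equation}\label{eq:cost}
O\big(\sigma_0\log M+M^{-1/2}|S|^{1/2-\theta}|\Lambda|^\theta\big).
\end{equation}
\end{lemma}
\begin{proof}
Fix a prime $\pi>M^C$ with $\pi=O(M^C)$. Start with $S_0^+=S$ and $S_0^-=\Lambda\setminus S$. As long as both $S_i^+$ and $S_i^-$ are nonempty, choose a sign $e_i$ such that $B=S_i^{e_i}$ is at least as large as $A=S_i^{-e_i}$, and let $m_i=|A|$.

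Under~\eqref{eq:hash} with $m=2m_i$, an element of $B$ is mapped into $h(A)$ with probability at most $\frac12$. Fix a choice $h_i$ for which this happens to at most half of $B$. Let $F_i$ be the indicator of $[2m_i]\setminus h_i(A)$. Obtain $S^\pm_{i+1}$ by deleting from $S_i^\pm$ all $z$ with $F_i(h_i(z))=1$. This deletes at least half of $B$ and nothing from $A$.

Thus $|S_i^+||S_i^-|\le2^{-i}|S||\Lambda|$, and the process stops at some $i=J=O(\log M)$. Let $e_J$ be the sign of the set that is still nonempty, and put
\[
Z(z)=\sum_{i<J}e_i\,2^{J-i}F_i(h_i(z))+e_J .
\]
For $z\in\Lambda$, the first nonzero term comes from the step that deleted $z$, or is $e_J$ if $z$ was never deleted. It is positive exactly when $z\in S$. Its absolute value exceeds the sum of the absolute values of all later terms by at least $1$. Hence $\chi=H\circ Z$ equals $\one_S$ on $\Lambda$.

By Lemma~\ref{lem:arith}, the $i$-th term has cost $O(\sigma_0+\sqrt{m_i/M})$. We have both $m_i\le|S|$ and $m_i\le(2^{-i}|S||\Lambda|)^{1/2}$. Their geometric mean with exponents $1-4\theta$ and $4\theta$ gives $\sqrt{m_i}\le2^{-\theta i}|S|^{1/2-\theta}|\Lambda|^\theta$. Summing over $i$ proves~\eqref{eq:cost}.
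\end{proof}

\begin{lemma}[Exact Implementation of a Set of Splines]\label{lem:set}
Let $k\le C\log M$ and $S\subseteq\Lambda_k$, with $|S|\le CM$. On $\X$, the function $\sum_{j\in S}\psi_{k,j}$ has the cost~\eqref{eq:cost} with $\Lambda=\Lambda_k$.
\end{lemma}
\begin{proof}
We have $\Lambda_k\subseteq\{-r,\dots,2^k-1\}^d$, so an affine map numbers $\Lambda_k$ injectively by integers in $[(2^k+r)^d]$. Lemma~\ref{lem:member} then gives $\chi:\R^d\to[0,1]$ equal to $\one_S$ on $\Lambda_k$.

Let $\rho=2(r+1)$. By the symmetry of $\N_r$,
\[
\Phi(t):=\sum_{u\in\Z}\N_r(\rho(t-u))=\N_r\big(\tfrac{r+1}2+\rho\,T(t-\tfrac14)\big).
\]
Fix $e\in[\rho]^d$ and put $y=(2^kx-e)/\rho$. We claim that, for $x\in\X$,
\[
\sum_{j\in S\cap(e+\rho\Z^d)}\psi_{k,j}(x)=\chi\big(e+\rho(y-T(y))\big)\prod_{i=1}^d\Phi(y_i),
\]
where $T$ acts on each coordinate. If the product over $i$ vanishes, so do both sides. Otherwise $y\in u+(0,\frac12)^d$ for a unique $u\in\Z^d$. Then $u=y-T(y)$, and the product equals $\psi_{k,e+\rho u}(x)$, the only spline in this residue class that is nonzero at $x$. Since $x\in\X$, the index $e+\rho u$ lies in $\Lambda_k$, where $\chi=\one_S$. This proves the claim.

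All factors lie in $[0,1]$, so $\otimes$ multiplies them exactly. Apply Lemma~\ref{lem:arith} and sum over $e$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sub}]
We quantize with a precision that depends on the level, following~\cite{BS,Siegel}.

\smallskip\noindent\textbf{Step 1 -- Quantization.}
Choose $\tau$ with $\max\{0,1/p_1-1/p_2\}<\tau<\gamma$, and define $p$ by $1/p=\tau+1/p_2$. Then $p<\min\{p_1,p_2\}$. By H\"older's inequality and~\eqref{eq:basic}, every $f$ in the unit ball has an expansion
\[
f=C_1\sum_k2^{-k(s-n/p)}\sum_{j\in\Lambda_k}a_{k,j}\psi_{k,j},\qquad\|a_k\|_p<1,
\]
with a constant $C_1$. Put $t_k=kn-\log_2M$ and $\eta=(\gamma-\tau)/(2\tau)$. Let $b_k$ be the least nonnegative integer with
\[
2^{pb_k}\ge M\,2^{\eta(|t_k|-2t_k)} .
\]
Obtain $g$ from $f$ by truncating each $a_{k,j}$ towards zero after $b_k$ binary digits. The vector of truncation errors at level $k$ has $\ell^p$ norm at most $1$ and $\ell^\infty$ norm at most $2^{-b_k}$. Its $\ell^{p_2}$ norm is therefore at most $2^{-p\tau b_k}$. With the weight $2^{k(\alpha-n/p_2)}$, level $k$ of $f-g$ contributes at most
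\[
C_1\,2^{-kn(\gamma-\tau)}\,2^{-p\tau b_k}\le C_1M^{-\gamma}\,2^{-\eta\tau|t_k|}.
\]
The $t_k$ form an arithmetic progression with step $n$, so this sequence is $O(M^{-\gamma})$ in every $\ell^q$. Hence $\|f-g\|_Y\lesssim M^{-\gamma}$. For $\alpha=0$ this uses~\eqref{eq:basic} and $q=\min\{1,p_2\}$.

\smallskip\noindent\textbf{Step 2 -- Splitting into digits.}
For $1\le b\le b_k$, let $S_{k,b}^\pm$ be the set of $j$ such that $\pm a_{k,j}>0$ and the $b$-th binary digit of $|a_{k,j}|$ is $1$. Then
\[
g=\sum_{k,b,\pm}\pm C_12^{-k(s-n/p)-b}\sum_{j\in S^\pm_{k,b}}\psi_{k,j},\qquad
|S_{k,b}^\pm|\le\min\{2^{pb},|\Lambda_k|\},\qquad|\Lambda_k|\lesssim M2^{t_k}.
\]
We always have $b_k=O(\log M)$, and $b_k=0$ once $\eta t_k\ge\log_2M$. So the sum has $O(\log^2M)$ terms, with $k=O(\log M)$ and coefficients at most $M^{O(1)}$. If $t_k\ge0$ and $b_k\ge1$, then $2^{pb_k}\lesssim M2^{-\eta t_k}$. In particular, all the sets have $O(M)$ elements, and Lemma~\ref{lem:set} applies.

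\smallskip\noindent\textbf{Step 3 -- Total cost.}
Take $\theta=\min\{1/4,\eta/8\}$, and let
\[
\omega_k=M^{-1/2}|\Lambda_k|^\theta\sum_{b,\pm}|S_{k,b}^\pm|^{1/2-\theta}.
\]
If $t_k\ge0$, a geometric sum gives $\omega_k\lesssim2^{\theta t_k-\eta(1/2-\theta)t_k}\le2^{-\eta t_k/8}$. If $t_k<0$, the terms with $2^{pb}\le M2^{t_k}$ contribute $O(2^{t_k/2})$ in total. There are $O(1+|t_k|)$ other terms, each of size $O(2^{t_k/2})$. Therefore $\sum_k\omega_k=O(1)$, and $g|_\X$ has cost $O(1+\sigma_0\log^3M)=O(1)$.

By Lemma~\ref{lem:compile}, $g$ agrees on $\X$ with a Res-KAN whose width and parameters are at most $C'W$ and whose depth is at most $C'L$. Apply this result with $\lfloor W/C'\rfloor$ and $\lfloor L/C'\rfloor$ in place of $W$ and $L$. For $W,L\ge2C'$ it gives a network in $\K_1(W,L)$ with the required error.
\end{proof}

\subsection{Critical Embeddings}\label{s:upcrit}

Now the levels of the splines cannot be bounded in terms of the network size. The next lemma has no dependence on them. It is a multivariate, multilevel counterpart of the representation of univariate free-knot linear splines in~\cite{DDFHP}. Its first step is related to the dyadic tree splitting in~\cite{CDPX}. Its last step is the median device of~\cite{LSYZ,Siegel,Nagler}.

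\begin{lemma}[Exact Implementation of Sparse Spline Sums]\label{lem:sparse}
Let $w,\ell\ge1$ be integers. Every linear combination $g$ of at most $w^2\ell$ splines $\psi_{k,j}$, of arbitrary levels, agrees on $[0,1]^d$ with a circuit of width $O(w)$ and depth $O(\ell)$.
\end{lemma}
\begin{proof}
Running circuits in sequence reduces the claim to $\ell=1$. The weights are unrestricted, so a rescaled $\otimes$ multiplies exactly on any given bounded set.

Let $k^*$ be the largest level in $g$, and let $\eta=2^{-k^*}/(2d+1)$. A \emph{cell} is $[0,2)^d$ or a half-open dyadic subcube of it with side at least $2^{-k^*}$. Call $y\in[0,2)^d$ \emph{clear} if no coordinate of $y$ lies in $2^{-k^*}\Z+(-\eta,0)$. For clear $y$ and a cell $Q=\prod_i[a_i,b_i)$,
\begin{equation}\label{eq:ind}
\one_Q(y)=\prod_{i=1}^d\Big(H\big(1+\tfrac{y_i-a_i}\eta\big)-H\big(1+\tfrac{y_i-b_i}\eta\big)\Big).
\end{equation}
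The right side is a circuit of fixed size in the variables $(y,a,b)$.

\smallskip\noindent\textbf{Step 1 -- Step functions.}
Let $\mathcal F$ be a family of $O(w^2)$ cells. We compute any sum $\sum_{Q\in\mathcal F}c_Q\one_Q$ at clear points in width $O(w)$ and depth $O(1)$.

While some cell contains at least $w$ unassigned members of $\mathcal F$, choose a minimal such cell. Call it a \emph{hub}, and assign to it all unassigned members that it contains. At the end, make $[0,2)^d$ a hub and assign to it whatever is left. There are $O(w)$ hubs, and by minimality each receives at most $2^d(w-1)+1\le2^dw$ members. Nested hubs are chosen in increasing order, so each member is assigned to the smallest hub containing it.

Let $R(y)$ be the smallest hub containing $y$. A member that contains $y$ either strictly contains $R(y)$, or lies inside $R(y)$ and is assigned to it. Hence
\[
\sum_{Q\in\mathcal F}c_Q\one_Q(y)=\sum_{Q\supsetneq R(y)}c_Q+\sum_{Q\text{ assigned to }R(y)}c_Q\one_Q(y).
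\]
First compute $\one_R(y)$ for all hubs $R$ by~\eqref{eq:ind}. The indicator of $\{R(y)=R\}$ is $\one_R(y)$ minus the indicators of the maximal hubs strictly inside $R$. So every function of $R(y)$ is linear in the values just computed. One layer of width $O(w)$ therefore produces the first sum on the right, together with the corners and coefficients of the members assigned to $R(y)$, padded with zero coefficients. Apply~\eqref{eq:ind} to these corners, multiply by the coefficients, and add.

\smallskip\noindent\textbf{Step 2 -- A local formula for $g$.}
Let $\mathcal F$ contain all cells of side $1$. For each spline $\psi_{k,j}$ in $g$, let it also contain all cells of side $2^{-k}$ whose closure meets $\operatorname{supp}\psi_{k,j}$. Then $|\mathcal F|=O(w^2)$.

Let $Q=2^{-k}(v+[0,1)^d)\in\mathcal F$. The sum $g_{\le k}$ of the terms of $g$ of level at most $k$ is a combination of splines of level $k$. On the concentric cube $3Q$ it therefore has the form
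\[
g_{\le k}(x)=\sum_{e\in\{-r-1,\dots,1\}^d}c_{Q,e}\,\psi(2^kx-v-e)=:\Psi(x,\theta_Q),\qquad\theta_Q=\big(2^k,v,(c_{Q,e})_e\big).
\]
The vector $\theta_Q$ has $O(1)$ entries, and on any bounded set $\Psi$ is a circuit of fixed size.

Let $Q(y)$ be the smallest member of $\mathcal F$ containing $y$, and let $2^{-k}$ be its side. We claim that
\begin{equation}\label{eq:local}
g(x)=\Psi(x,\theta_{Q(y)})\qquad\text{whenever }y\in[0,2)^d\text{ and }|x-y|_\infty<2^{-k^*}.
\end{equation}
Suppose that a spline $\psi_{k',j}$ in $g$ is nonzero at $x$. Consider the cell of side $2^{-k'}$ that contains $y$. Its $\ell^\infty$ distance from $\operatorname{supp}\psi_{k',j}$ is a multiple of $2^{-k'}$ and is less than $2^{-k'}$, so it is zero. That cell thus belongs to $\mathcal F$, and $k'\le k$. It follows that $g(x)=g_{\le k}(x)$. Since $x\in3Q(y)$, this proves~\eqref{eq:local}.

Let $Q^+$ be the smallest member strictly containing $Q$, with $\theta_{Q^+}=0$ if there is none. Then $\theta_{Q(y)}=\sum_{Q\in\mathcal F}(\theta_Q-\theta_{Q^+})\one_Q(y)$. So Step 1 computes $\theta_{Q(y)}$ at clear points.

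\smallskip\noindent\textbf{Step 3 -- All points.}
For $x\in[0,1]^d$ and $0\le\nu\le2d$, put $y_\nu=x+\nu\eta(1,\dots,1)$. These points satisfy the hypotheses of~\eqref{eq:local}. Each coordinate violates clearness for at most one $\nu$. Hence at least $d+1$ of the $2d+1$ circuits for $\Psi(x,\theta_{Q(y_\nu)})$ return $g(x)$, and so does their median. The median is the maximum of the minima over subsets of size $d+1$, which is a circuit of fixed size.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:crit}]
By Lemmas~\ref{lem:compile} and~\ref{lem:sparse}, it suffices to approximate $f$ within $O(m^{-\gamma_*})$ by $m$ splines. Such estimates are classical on $\R^d$, see e.g.~\cite{DJP}. We give the proof on $\X$.

Here $s-n/p_1=\alpha-n/p_2$. Take a nearly optimal expansion of $f$, and put $a_k=2^{k(s-n/p_1)}c_k$ and $A_k=\|a_k\|_{p_1}$. After rescaling by a constant, $\sum_kA_k^{q_1}\le1$.

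Suppose that $\alpha>0$. Keep the $m_k=\lfloor mA_k^{q_1}\rfloor$ largest entries of $a_k$, at most $m$ in total. The other entries are at most $(m_k+1)^{-1/p_1}A_k$, so their $\ell^{p_2}$ norm is at most
\[
(m_k+1)^{-\gamma}A_k\le m^{-\gamma_*}A_k^{1-q_1\gamma_*}\le m^{-\gamma_*}A_k^{q_1/q_2}.
\]
The $\ell^{q_2}$ norm of the right side is at most $m^{-\gamma_*}$.

Suppose that $\alpha=0$, and let $u=\max\{p_1,q_1\}<p_2<\infty$. Then $\sum_{k,j}|a_{k,j}|^u\le1$ and $\gamma_*=1/u-1/p_2$. Keep the entries larger than $\eta=m^{-1/u}$ in absolute value. There are at most $m$ of them. The function $F=\sum_{k,j}2^{kn}|a_{k,j}|^u\one_{\operatorname{supp}\psi_{k,j}}$ satisfies $\int F\,d\mu\lesssim1$. At $x$, the remainder is bounded by a constant times
\[
\sum_k2^{kn/p_2}\min\big\{\eta,\,(2^{-kn}F(x))^{1/u}\big\}\lesssim\eta^{1-u/p_2}F(x)^{1/p_2},
\]
because the terms decay geometrically on both sides of $2^{kn}=\eta^{-u}F(x)$. Its $L^{p_2}(\mu)$ norm is thus $O(\eta^{1-u/p_2})=O(m^{-\gamma_*})$.
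\end{proof}

\section{Proof of the Lower Bounds}\label{s:low}

We encode a message in the positions of $m$ bumps and show that a good approximant reveals most of it. We then count the messages that a network class can reveal. An error bound in a Besov norm need not control point values at the scale of a bump. We therefore read the message with random functionals that annihilate polynomials.

\subsection{Probes and Codebooks}

Let $\Pi$ be the space of polynomials on $\R^d$ of total degree less than $r$, and let $D=\dim\Pi$. A \emph{site of level $k$} is a cube $Q(z,K2^{-k})$ with $z\in\X$ and $2^k\ge K$, where $K$ is the constant in the next lemma. By regularity there are $\gtrsim2^{kn}$ disjoint sites of each such level.

\begin{lemma}[Probes]\label{lem:probe}
If $K$ is large enough, each site $Q$ of level $k$ carries a bump $\varphi_Q=2^{-k(\alpha-n/p_2)}\psi_{k,j}$, supported in $Q$ and with $j\in\Lambda_k$, and a random functional
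\[
\lambda_Q(g)=2^{k(\alpha-n/p_2)}\sum_{t=0}^Dw_t\,g(\xi_t),\qquad\xi_t\in\X\cap Q,\quad|w_t|\lesssim1,
\]
such that $\lambda_Q(\varphi_Q)=1$ and $\lambda_Q$ vanishes on $\Pi$. Each $\xi_t$ has density $O(2^{kn})$ with respect to $\mu$.
\end{lemma}
\begin{proof}
By regularity, a maximal $(r+3)2^{-k}$-separated subset of $\X\cap Q(z,K2^{-k-1})$ has $\gtrsim K^n$ points. Choose $K\ge2(r+3)$ so that it contains $D+1$ points $z_0,\dots,z_D$. For each $t$, some spline $\psi_t$ of level $k$ satisfies $\psi_t(z_t)\ge(r+1)^{-d}$. Since $\psi$ is Lipschitz, $\psi_t\gtrsim1$ on $Q_t=Q(z_t,c2^{-k})$ for a small constant $c\le1$. The spline $\psi_t$ is supported in $Q$ and vanishes on every other $Q_{t'}$.

Draw the $\xi_t$ independently from the normalized measures $\mu|_{Q_t}$. The $D+1$ evaluations at these points are linearly dependent on $\Pi$. So for some $t$ there is $v\in[-1,1]^{D+1}$ with $v_t=1$ and $\sum_{t'}v_{t'}g(\xi_{t'})=0$ for all $g\in\Pi$. For each $t$ this event is closed, and for some $t=t_*$ it has probability at least $1/(D+1)$. Condition on that event and take the admissible $v$ of least Euclidean norm, which is a measurable choice. Use the spline $\psi_{t_*}$ and the weights $w=v/\psi_{t_*}(\xi_{t_*})$.
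\end{proof}

We draw the probes of different sites independently. For a random variable $Z$, let $[Z]$ denote its $L^{p_2}$ quasi-norm.

\begin{lemma}[The Error Norm Controls the Probes]\label{lem:control}
Let $\mathcal Q$ be a finite family of disjoint sites, and let $\mathcal Q_k$ consist of those of level $k$. For $g\in Y$, put $e_k(g)=\|([\lambda_Q(g)])_{Q\in\mathcal Q_k}\|_{p_2}$. Then $\|(e_k(g))_k\|_{q_2}\lesssim\|g\|_Y$.
\end{lemma}
\begin{proof}
Write $p=p_2$ and $q=q_2$. The density bound gives
\begin{equation}\label{eq:probe}
[\lambda_Q(g)]\lesssim2^{k\alpha}\|g\|_{L^p(\mu|_Q)}\qquad(Q\in\mathcal Q_k).
\end{equation}
For $\alpha=0$ the lemma follows by disjointness.

For $\alpha>0$, expand $g=\sum_lg_l$ with $g_l=\sum_jc_{l,j}\psi_{l,j}$, and put $A_l=2^{l(\alpha-n/p)}\|c_l\|_p$. Almost surely $\lambda_Q(g)=\sum_l\lambda_Q(g_l)$. If $l\ge k$, then~\eqref{eq:probe} and~\eqref{eq:basic} give $e_k(g_l)\lesssim2^{-(l-k)\alpha}A_l$.

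If $l<k$, subtract from $g_l$ its Taylor polynomial of degree $r-1$ at the centre of $Q$. This gives
\[
|\lambda_Q(g_l)|\lesssim2^{k(\alpha-n/p)}\,2^{-(k-l)r}\max\{|c_{l,j}|:\operatorname{supp}\psi_{l,j}\cap Q\ne\emptyset\}.
\]
The sites in $\mathcal Q_k$ that meet a given support are disjoint, have measure $\gtrsim2^{-kn}$, and lie in a cube of measure $O(2^{-ln})$. So there are $O(2^{(k-l)n})$ of them, and $e_k(g_l)\lesssim2^{-(k-l)(r-\alpha)}A_l$.

With $\nu=\min\{1,p,q\}$ and $\beta=\min\{\alpha,r-\alpha\}>0$, we obtain $e_k(g)^\nu\lesssim\sum_l2^{-\beta\nu|k-l|}A_l^\nu$. Apply Young's inequality in $\ell^{q/\nu}$ and take the infimum over expansions.
\end{proof}

\begin{definition}[Codebooks]
Fix $h>0$ and a realization of the probes of $\mathcal Q$. A set $\Sigma\subseteq\{0,1\}^{\mathcal Q}$ is an \emph{$h$-codebook} for $\K$ if each $\hat f\in\K$ has a word in $\Sigma$ that equals $1$ wherever $\lambda_Q(\hat f)\ge3h/4$ and equals $0$ wherever $\lambda_Q(\hat f)\le h/4$.
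\end{definition}

Put $\Delta=s-\alpha-n(1/p_1-1/p_2)$, so that the critical case is $\Delta=0$.

\begin{lemma}[Small Codebooks Force Large Errors]\label{lem:decode}
Let $\mathcal Q$ consist of $mR$ disjoint sites, split into $m$ groups of size $R\ge16$. Consider either of two arrangements.
\begin{enumerate}
\item[(A)] All sites have level $k$. Put $h=2^{-k\Delta}m^{-1/p_1}$ and $u=p_2$.
\item[(B)] $\Delta=0$, and two sites have the same level exactly when they are in the same group. Put $h=m^{-1/q_1}$ and $u=q_2$.
\end{enumerate}
Suppose that, for every realization of the probes, the network class $\K$ has an $h$-codebook with fewer than $\frac12R^{m/4}$ words. Then $\Err(\K)\gtrsim hm^{1/u}$, with a constant independent of $m$, $R$, and the levels.
\end{lemma}
\begin{proof}
A \emph{message} $\omega$ is a choice of one site from each group. By Definition~\ref{def:besov}, the function $f_\omega=h\sum_{Q\in\omega}\varphi_Q$ lies in the unit ball of $B^s_{p_1,q_1}(\X)$. Moreover, $\lambda_Q(f_\omega)$ equals $h$ for $Q\in\omega$ and $0$ otherwise.

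Suppose that every $f_\omega$ has an approximant $\hat f_\omega\in\K$ with error at most $c\,hm^{1/u}$. Let $Z_i$ be the maximum of $|\lambda_Q(f_\omega-\hat f_\omega)|$ over group $i$. Call the group \emph{spoiled} if $Z_i>h/4$. In both arrangements, Lemma~\ref{lem:control} gives $\|([Z_i])_i\|_u\lesssim c\,hm^{1/u}$. Hence $[Z_i]\lesssim c\,h$ for all but at most $m/8$ groups. If $c$ is a small enough constant, Markov's inequality shows that each group with this bound is spoiled with probability at most $1/8$. For every $\omega$, the expected number of spoiled groups is then at most $m/4$.

Average over $\omega$. There is a realization of the probes for which at least half of the $R^m$ messages have at most $m/2$ spoiled groups. Let $\Sigma$ be a codebook for this realization. On an unspoiled group, the word of $\hat f_\omega$ has exactly one entry $1$, at the site chosen by $\omega$. So $\omega$ is determined by that word, the set of spoiled groups, and its choices in those groups. Therefore
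\[
\tfrac12R^m\le|\Sigma|\,2^mR^{m/2}\le|\Sigma|\,R^{3m/4},
\]
which contradicts the hypothesis.
\end{proof}

\subsection{The Proof}\label{s:lowproof}

We count words by the methods of~\cite{GJ,BMM}. These rest on Warren's bound~\cite{Warren}, in the form given in~\cite{GJ}: $J\ge1$ polynomials of degree at most $B\ge1$ in $P$ real variables take at most $(8eJB)^P$ sign patterns in $\{-,0,+\}^J$.

\begin{lemma}[Codebooks for Res-KANs]\label{lem:count}
Let $W,P\ge2$. Fix $h>0$, a family of $N\ge2$ sites, and a realization of their probes.
\begin{enumerate}
\item[(a)] With $U=\min\{P,WL\}$, the class $\K(W,L,P)$ has an $h$-codebook with
\[
\log|\Sigma|\lesssim P\min\{U+\log N,\ L^2+L\log(NP)\}.
\]
\item[(b)] Suppose that $\Gamma\ge2$ and $|\lambda_Q(g)|\le\Gamma h\sup_{[0,1]^d}|g|$ for all $Q$ and $g$. Then $\K_\kappa(W,L)$ has an $h$-codebook with $\log|\Sigma|\lesssim W^2L(L\log W+\log\Gamma)$.
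\end{enumerate}
\end{lemma}
\begin{proof}
(a) We count the words $(\one\{\lambda_Q(\hat f)>h/2\})_Q$. A neuron whose incoming weights, bias, and activation coefficients all vanish outputs zero. Delete all such neurons, and allow $G$ to be an arbitrary matrix from now on. At most $U$ neurons remain. If a layer becomes empty, then $\hat f$ is constant and its word is zero. Otherwise the depth is at most $\min\{L,U\}$.

There are $(2U)^{O(P)}$ choices of the layer sizes and of at most $P$ positions among the $O(U^2)$ possible parameters. This factor is within both claimed bounds. Fix one choice, and regard the chosen parameters as variables.

The knots $0,\dots,I+1$ cut $\R$ into $I+3$ intervals, on each of which the whole dictionary is polynomial. Fix an input, and prescribe the interval of every preactivation before layer $l$. The preactivations of layer $l$ are then polynomials of degree $2^{O(l)}$ in the parameters. The same holds for the output once all intervals are prescribed.

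For the first bound, consider each site and each of the $(I+3)^{U(D+1)}$ prescriptions at its $D+1$ points. List the resulting preactivations minus the knots, and also $\lambda_Q(\hat f)-h/2$. This gives $N2^{O(U)}$ polynomials of degree $2^{O(U)}$. Their signs determine the true intervals layer by layer, and then the word. Warren's bound gives $\log|\Sigma|\lesssim P(U+\log N)$.

For the second bound, partition the parameter space one layer at a time, according to the true intervals at all $N(D+1)$ points. On each part, the next layer or the final word is decided by $O(NP)$ polynomials of degree $2^{O(L)}$. Each of the at most $L+1$ stages thus multiplies the number of parts by at most $(NP2^{O(L)})^P$.

(b) For each depth up to $L$, pad all layers to width $W$. There are then $O(W^2L)$ parameters. The activations are Lipschitz and the parameters are at most $W^\kappa$. So for some constant $C$, each layer $\mathcal L_\vartheta$ and the output map satisfy
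\begin{align*}
|\mathcal L_\vartheta(z)|_\infty&\le W^C(1+|z|_\infty),\\
|\mathcal L_\vartheta(z)-\mathcal L_{\vartheta'}(z')|_\infty&\le W^C\big(|z-z'|_\infty+(1+|z|_\infty)|\vartheta-\vartheta'|_\infty\big).
\end{align*}
By induction, the map from parameters to $C([0,1]^d)$ is $W^{O(L)}$-Lipschitz. A parameter grid of mesh $W^{-O(L)}/\Gamma$ therefore approximates every network within $1/(8\Gamma)$. This changes each probe by at most $h/8$. The words of the grid networks, defined as in (a), form the required codebook.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:sub}]
Given $m\ge2$, take $R=16$ and choose $16m$ disjoint sites of a level $k$ with $2^{kn}\asymp m$. In arrangement (A),
\[
hm^{1/p_2}\asymp m^{-\Delta/n-1/p_1+1/p_2}=m^{-\gamma}.
\]
So Lemma~\ref{lem:decode} gives $\Err(\K)\gtrsim m^{-\gamma}$ whenever $\log_2|\Sigma|<m-1$. We take $m=\lceil C_2V\rceil$, with a large constant $C_2$ and with $V$ as follows.

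For (i), let $V=W^2L^2\log W$. Lemma~\ref{lem:count}(b) applies with $\Gamma=m^{O(1)}$, and $\log m\lesssim\log C_2+L\log W$.

For (ii), let $V=P\min\{U,L^2+L\log P\}$. We may assume that $P\lesssim W^2L$, since a larger $P$ does not enlarge the class. Then $\log P\lesssim U$. Since $V\le P^2$, we also have $\log(16m)\lesssim\log C_2+\log P$. Apply Lemma~\ref{lem:count}(a).

In both cases $\log_2|\Sigma|\lesssim V\log C_2$. This is less than $m-1$ when $C_2$ is large enough.
\end{proof}

At the critical embedding, $h$ does not depend on the levels, so we may let $R$ tend to infinity. The same mechanism makes the interpolation of arbitrarily placed points require a proportional number of parameters~\cite{Sontag,SiegelInt}.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:crit}, and of Remark~\ref{rem:rest}]
For any $mR$ sites, Lemma~\ref{lem:count}(a) gives
\[
\log|\Sigma|\le C_3P(U+\log m+\log R),
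\]
with $C_3$ independent of the levels and of $h$. Take $m=\lceil8C_3P\rceil$. For large $R$, the right side is less than $\frac m4\log R-\log2$.

Since $\X$ is infinite, it contains $mR$ distinct points. Sites centred at them are disjoint once all their levels are large. If $\Delta=0$, both arrangements of Lemma~\ref{lem:decode} are therefore available, and
\[
\Err(\K(W,L,P))\gtrsim\max\big\{m^{1/p_2-1/p_1},\ m^{1/q_2-1/q_1}\big\}.
\]
The right side has order $P^{-\gamma_*}$ if $q_1<q_2$, and is at least $1$ otherwise. If $\Delta<0$, arrangement (A) with $k\to\infty$ shows that the error is infinite. Finally, $\K(W,L)=\K(W,L,P)$ for some $P\asymp W^2L$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BHLM} P.~Bartlett, N.~Harvey, C.~Liaw, A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20 (2019).
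\bibitem{BMM} P.~Bartlett, V.~Maiorov, R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.} 10 (1998).
\bibitem{BS} M.~Birman, M.~Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73 (1967).
\bibitem{CW} J.~L.~Carter, M.~Wegman. Universal classes of hash functions. \emph{J. Comput. System Sci.} 18 (1979).
\bibitem{CKRT} B.~Chazelle, J.~Kilian, R.~Rubinfeld, A.~Tal. The Bloomier filter: an efficient data structure for static support lookup tables. \emph{SODA} (2004).
\bibitem{CDPX} A.~Cohen, R.~DeVore, P.~Petrushev, H.~Xu. Nonlinear approximation and the space $BV(\R^2)$. \emph{Amer. J. Math.} 121 (1999).
\bibitem{DDFHP} I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin, G.~Petrova. Nonlinear approximation and (deep) ReLU networks. \emph{Constr. Approx.} 55 (2022).
\bibitem{DJP} R.~DeVore, B.~Jawerth, V.~Popov. Compression of wavelet decompositions. \emph{Amer. J. Math.} 114 (1992).
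\bibitem{DP} R.~DeVore, V.~Popov. Interpolation of Besov spaces. \emph{Trans. Amer. Math. Soc.} 305 (1988).
\bibitem{DS} R.~DeVore, R.~Sharpley. Besov spaces on domains in $\R^d$. \emph{Trans. Amer. Math. Soc.} 335 (1993).
\bibitem{DSV} A.~Dutta, I.~Safran, P.~Valiant. The median is easier than it looks: approximation with a constant-depth, linear-width ReLU network. arXiv:2602.07219.
\bibitem{GJ} P.~Goldberg, M.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.} 18 (1995).
\bibitem{IV} L.~Ihnatsyeva, A.~V\"ah\"akangas. Characterization of traces of smooth functions on Ahlfors regular sets. \emph{J. Funct. Anal.} 265 (2013).
\bibitem{JW} A.~Jonsson, H.~Wallin. \emph{Function Spaces on Subsets of $\R^n$}. Harwood, 1984.
\bibitem{KKF} A.~Kratsios, B.~J.~Kim, T.~Furuya. Approximation rates in Besov norms and sample-complexity of Kolmogorov--Arnold networks with residual connections. arXiv:2504.15110.
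\bibitem{KAN} Z.~Liu et al. KAN: Kolmogorov--Arnold networks. arXiv:2404.19756.
\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang, S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.} 53 (2021).
\bibitem{Nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.
\bibitem{NL} T.~Nagler, S.~Langer. Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.
\bibitem{Ni} Y.~Ni, Y.~Guo, J.~Luo, W.~Wu, L.~Huang. Kolmogorov--Arnold networks: curse of dimensionality and structural bias. arXiv:2610.21480.
\bibitem{SYZ} Z.~Shen, H.~Yang, S.~Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.} 157 (2022).
\bibitem{Siegel} J.~W.~Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.} 24 (2023).
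\bibitem{SiegelInt} J.~W.~Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834.
\bibitem{Sontag} E.~Sontag. Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters. \emph{Neural Comput.} 9 (1997).
\bibitem{Tel} M.~Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101.
\bibitem{Triebel} H.~Triebel. \emph{Fractals and Spectra}. Birkh\"auser, 1997.
\bibitem{WSLH} Y.~Wang, J.~W.~Siegel, Z.~Liu, T.~Y.~Hou. On the expressiveness and spectral bias of KANs. \emph{ICLR} (2025).
\bibitem{Warren} H.~Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133 (1968).
\bibitem{YH} Yahong Yang, J.~He. Deep neural networks with general activations: super-convergence in Sobolev norms. arXiv:2508.05141.
\bibitem{Yang} Yunfei Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901.
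\bibitem{Yar} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT} (2018).
\bibitem{ZS} H.~Zhou, L.~Shi. Expressive power of deep networks on manifolds: simultaneous approximation. arXiv:2509.09362.
\end{thebibliography}

\end{document}
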